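# The Entropy Loss of Twice-Universal Simulation with Tree Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— The twice-universal simulator of Martín, Merhav, Seroussi, and Weinberger estimates a model from a training sequence of length $n$. It then draws among the sequences that have the same type for that model and yield the same estimate. For Markov models, the second requirement discards a vanishing fraction of the type class, and the same was conjectured for tree models. We disprove the conjecture for penalized maximum likelihood and for the Context algorithm, for every penalty $g=o(n)$ per internal node that exceeds a specified multiple of $\log n$. The surviving fraction can tend to zero for a fixed tree, and can be $2^{-\Omega(n)}$ for growing trees. For estimates with at most $K$ internal nodes, where $K$ lies between an absolute constant and $n/(2g)$, the worst-case entropy loss is of order $\min\{K^2g,\sqrt{Kgn}\}$, up to a factor $\log(n/(Kg))$ in the second term. We also show that the conjecture holds whenever the estimated tree is a finite-state machine, and that for tree sources ignorance of the tree costs a vanishing amount of entropy on average.**

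## I. Introduction

A universal simulator turns a training sequence and a supply of random bits into a new sequence. The output should resemble the training sequence statistically, and should otherwise be as unpredictable as possible. Merhav and Weinberger [1] studied this problem for parametric families of sources, where the solution is a uniform draw from the type class of the training sequence. Seroussi [2] treated individual sequences, using classes defined by the Lempel–Ziv parsing.

Martín, Merhav, Seroussi, and Weinberger [3] gave one scheme that serves both for Markov sources of unknown order and for individual sequences. On input $x$, it proceeds as follows:

a. Select a model for $x$ by penalized maximum likelihood.

b. Output a uniformly chosen member of the set $\mathcal M(x)$ of sequences that share the type of $x$ for this model and also select this model.

Their analysis rests on the following property [3, Lemma 4], valid when the penalty is large enough.

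P. For every $x$, the set $\mathcal M(x)$ occupies a fraction $1-o(1)$ of the type class of $x$ for the selected model.

Property P gives the entropy of the scheme, a converse valid for every sequence [3, Eq. (28)], and an implementation by rejection sampling. The same partition was later used for random number generation in [4].

Tree models [5], [6] let the memory length depend on the context, and can be much smaller than the corresponding Markov models. Their use in simulation was studied in [7]. In [3, Section IV], their advantage in class size is left open for want of an analogue of Property P, and such an analogue is conjectured. To our knowledge, the conjecture has not been settled.

A tree need not be a finite-state machine (FSM): the current state and symbol may fail to determine the next state. The smallest FSM tree containing it is its *FSM closure* [8]. The work closest to ours is [9], which extends Whittle's formula to arbitrary trees and gives asymptotics for the size and number of their type classes. Those results concern a given tree, whereas Property P asks which members of a class select it. Overestimation bounds such as [10, Theorem 2.14] apply to samples from a tree source. They do not control a class to which every such source gives very small probability.

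In this paper, we show that the conjecture is false and measure by how much. Since it does not name an estimator, we treat both standard ones, penalized maximum likelihood and the Context algorithm. Let $g$ be the penalty in bits per internal node, assumed to be $o(n)$ and at least a constant multiple of $\log n$. Let $\Delta(x)$ be the entropy lost by drawing from $\mathcal M(x)$ instead of the whole type class, so that Property P reads $\Delta(x)=o(1)$. Let $\Delta^*(K)$ be the largest loss over sequences whose estimated tree has at most $K$ internal nodes. For large $n$ and $2^{14}\le K\le n/(2g)$, we prove that

$$
c\min\Big\{K^2g,\ \sqrt{Kgn}\Big\}\ \le\ \Delta^*(K)\ \le\ C\min\Big\{K^2g,\ \sqrt{Kgn}\,\log\frac{n}{Kg}\Big\},\tag{1}
$$

where $c>0$ is absolute and $C$ depends only on the alphabet size.

Thus, the worst-case loss is $\Theta(K^2g)$ up to $K=(n/g)^{1/3}$, although the penalty paid for the whole tree is only about $Kg$. When the tree size is unrestricted, it is $\Theta(n)$, and no penalty in the assumed range avoids this. In between, the bounds differ by at most the logarithmic factor in (1).

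Two parts of the conjectured picture survive. Property P holds whenever the estimated tree is an FSM, whatever its size. Also, for any tree source, the average entropy of the scheme is at least that of a draw from the type class of the true tree, up to $O(n^{-3})$. The advantage in class size sought in [3] is therefore attained in the stochastic setting.

Section II sets up the notation and tools. Sections III and IV treat tree sources and individual sequences, respectively. Section V constructs the counterexample.

## II. Preliminaries

The alphabet is $\mathcal A=\{0,\dots,\alpha-1\}$, with $\alpha\ge2$. Logarithms are to base 2, and constants in $O(\cdot)$ depend only on $\alpha$. A sequence $x\in\mathcal A^n$ is extended by $x_t=0$ for $t\le0$. Strings are written with the most recent symbol last, and $\lambda$ is the empty string.

Let $n_x(u,a)$ count the positions $t\in\{1,\dots,n\}$ that hold the symbol $a$ and are immediately preceded by the string $u$. Put $n_x(u)=\sum_a n_x(u,a)$, $\hat p_x(a|u)=n_x(u,a)/n_x(u)$, and

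$$
L_x(u)=-\sum_{a}n_x(u,a)\log\hat p_x(a|u),
$$

omitting terms with zero count. The *children* of $u$ are the strings $bu$, $b\in\mathcal A$. The *gain* of $u$ is

$$
G_x(u)=L_x(u)-\sum_bL_x(bu)=\min_q\sum_b n_x(bu)\,D\big(\hat p_x(\cdot|bu)\,\|\,q\big),\tag{2}
$$

where the minimum is attained at $q=\hat p_x(\cdot|u)$. Gains are nonnegative, and vanish for $|u|\ge n$.

We identify a *tree* $T$ with its set of internal nodes, a finite set of strings closed under taking suffixes. Its set of *states*, $S_T$, consists of the children of nodes of $T$ that are not in $T$, with $S_\emptyset=\{\lambda\}$. Thus $|S_T|=1+(\alpha-1)|T|$, and each position is preceded by exactly one state. The empirical entropy for $T$ is given by

$$
n\hat H_T(x)=\sum_{s\in S_T}L_x(s)=L_x(\lambda)-\sum_{u\in T}G_x(u).\tag{3}
$$

The *type class* $\mathcal T_T(x)$ is the set of $y\in\mathcal A^n$ with $n_y(s,a)=n_x(s,a)$ for all $s\in S_T$ and $a\in\mathcal A$. Its members have equal gains at every node of $T$. Each has probability $2^{-n\hat H_T(x)}$ under the empirical tree source, so $\log|\mathcal T_T(x)|\le n\hat H_T(x)$.

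We call $F$ an *FSM tree* if it is also closed under taking prefixes. If $s\in S_F$, then $sa\notin F$, and the next state is the shortest suffix of $sa$ outside $F$. The closure $\bar T$ is the set of all prefixes of nodes of $T$. It is an FSM tree, and $|\bar T|\le|T|^2$ because every node of $T$ has length less than $|T|$.

The estimate $\hat T(x)$ is either of the following, and all results hold for both.

- *Penalized maximum likelihood* [11]: the smallest tree maximizing $\sum_{u\in T}[G_x(u)-g]$. It is unique, since maximizers are closed under intersection. By (3), it minimizes $\hat H_T(x)+|S_T|f(n)$, where $g=(\alpha-1)nf(n)$. This is the tree version of the estimator in [3].
- *Context* [5], [10]: the smallest tree containing every $u$ with $G_x(u)>g$.

We assume throughout that $g=g(n)$ satisfies

$$
g\ge(\alpha^2+\alpha+4)\log(n+1),\qquad g=o(n).\tag{4}
$$

This is the regime of [3], in which $f(n)$ vanishes and exceeds a sufficiently large multiple of $(\log n)/n$. Finally, define

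$$
\mathcal M(x)=\{y\in\mathcal T_{\hat T(x)}(x):\hat T(y)=\hat T(x)\},\qquad
\Delta(x)=\log\frac{|\mathcal T_{\hat T(x)}(x)|}{|\mathcal M(x)|}.
$$

*Lemma 1:* Let $T=\hat T(x)$.

(a) Every tree $T'$ satisfies $\sum_{u\in T'\setminus T}G_x(u)\le g\,|T'\setminus T|$.

(b) Every $u\in T$ is a suffix of a node whose gain exceeds $g$. In particular, $n_x(u)\ge g/\log\alpha$.

(c) If $F\supseteq T$ is a tree, $y\in\mathcal T_F(x)$, and $G_y(u)\le g$ for all $u\notin F$, then $y\in\mathcal M(x)$.

*Proof.* For Context, (a) and the first claim of (b) are immediate. For penalized likelihood, (a) follows by comparing $T$ with $T\cup T'$. Also, a node of $T$ with no child in $T$ must have gain above $g$, or it could be deleted. The count bound follows from $G_x(v)\le n_x(v)\log\alpha$. In (c), Part (b) gives $\hat T(y)\subseteq F$. The gains of $x$ and $y$ agree on $F$, so the estimates agree, and $\mathcal T_F(x)\subseteq\mathcal T_T(x)$. □

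The next fact is the last-exit argument behind the BEST theorem [12]. Parallel edges are regarded as distinct.

*Lemma 2:* Take an Eulerian trail in a directed multigraph, and list the outgoing edges at each vertex in their order of use. Permute each list arbitrarily, leaving its last entry in place. Following the new lists from the same initial vertex again gives an Eulerian trail.

*Proof.* By counting degrees, the new walk can stop only at the final vertex of the old one, with all edges at that vertex used. If another vertex has an unused edge, then its last outgoing edge is unused, so the head of that edge also has an unused edge. Last edges lead from every vertex of the trail to the final one, a contradiction. □

The proof of Property P in [3] loses a power of $n$ for each state. This is affordable there, because raising the Markov order multiplies the number of states. A large tree, however, can be refined at the price of a single node. We therefore treat one state at a time, permuting excursions as in [13]. As in [10], we take a union bound only over contexts that occur.

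*Lemma 3:* Let $F$ be an FSM tree and $x\in\mathcal A^n$.

(a) For every $S\subseteq S_F$, $\ \log|\mathcal T_F(x)|\ge\sum_{s\in S}[L_x(s)-g]$.

(b) At most a fraction $1/(n+1)$ of the sequences $y\in\mathcal T_F(x)$ have $G_y(u)>g$ for some $u\notin F$.

*Proof.* Let $s$ be a state with $n_x(s)>0$. Consider the arrangements of the symbols emitted at $s$ that end in a prescribed one of these symbols. They form at least a fraction $1/n$ of all arrangements. By the standard bound for memoryless types, their number is at least

$$
\max\{1,\ (n+1)^{-\alpha}2^{L_x(s)}\}.\tag{5}
$$

Apply Lemma 2 to the multigraph of state transitions of $x$. It shows that arrangements preserving the last symbols can be chosen independently at all states, and each choice gives a different member of $\mathcal T_F(x)$. This proves (a).

For (b), every $u\notin F$ has a state $s$ as a suffix, and at most $n$ states occur. Fix such an $s$. For $y\in\mathcal T_F(x)$, let $t_1<\dots<t_r$ be the positions preceded by $s$, where $r=n_x(s)$. Cutting $y$ just before these positions gives a head, $r-1$ excursions from $s$ to $s$, and a tail. Since $F$ is an FSM tree, permuting the excursions preserves the type.

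Group together the sequences that have the same head, the same tail, and, for each $a$, the same ordered list of excursions beginning with $a$. In a group $B$, the map $y\mapsto(y_{t_1},\dots,y_{t_r})$ is a bijection onto a set of arrangements of the kind counted in (5). Moreover, within $B$, the part of $y$ before $t_j$ is determined by $y_{t_1},\dots,y_{t_{j-1}}$.

A *description* consists of a position $t\le n$, a length $l<n$, and an $\alpha\times\alpha$ table with entries in $\{0,\dots,n\}$. There are at most $(n+1)^{\alpha^2+2}$ descriptions. Each defines a sequential predictor as follows. On reaching position $t$, the predictor records the preceding $l$ symbols, $u$. At each position $t'\ge t$ preceded by $bu$, it uses row $b$ of the table, normalized (or the uniform distribution if the row is zero). Elsewhere it uses a default distribution, here $\hat p_x(\cdot|s)$.

Let $Q(y)$ be the product of the probabilities assigned to $y_{t_1},\dots,y_{t_r}$. Within $B$, each prediction depends only on the earlier symbols of this list. Hence $\sum_{y\in B}Q(y)\le1$.

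Suppose that $G_y(u)>g$ for some $u$ with suffix $s$. Choose the description consisting of the first position preceded by $u$, the length $|u|$, and the table $n_y(bu,a)$. Then

$$
\frac{Q(y)}{2^{-L_x(s)}}=\frac{2^{-\sum_bL_y(bu)}}{\prod_a\hat p_x(a|s)^{n_y(u,a)}}\ge2^{G_y(u)}>2^g.\tag{6}
$$

Thus $B$ contains at most $(n+1)^{\alpha^2+2}2^{L_x(s)-g}$ such sequences. By (4) and (5), they form at most a fraction $(n+1)^{-2}$ of $B$. Averaging over groups and summing over $s$ proves (b). □

## III. The stochastic setting

A *tree source* with tree $T_0$ emits each symbol according to a distribution that depends only on the current state in $S_{T_0}$. It is uniform on each type class for $T_0$. A simulator that knows $T_0$ can therefore preserve the law of its input $X$ by drawing from $\mathcal T_{T_0}(X)$. Theorem 1 compares the conditional entropy of this simulator with that of a draw from $\mathcal M(X)$.

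*Theorem 1:* Assume (4). For every tree $T_0$ and every source $P$ with tree $T_0$,

$$
\boldsymbol E\log|\mathcal M(X)|\ \ge\ \boldsymbol E\log|\mathcal T_{T_0}(X)|-\frac{n\log\alpha+\log e}{(n+1)^4}.
$$

The bound is uniform in the source, and $T_0$ need not be an FSM tree. The proof averages over type classes, and so does not need Property P.

*Proof of Theorem 1.* Call $y$ *good* if $G_y(u)\le g$ for all $u\notin T_0$. Use the predictors from the proof of Lemma 3 at all $n$ positions, with the conditional distributions of $P$ as the default. As in (6), each $y$ that is not good has a description with $Q(y)\ge2^gP(y)$. These sequences therefore have total probability at most

$$
(n+1)^{\alpha^2+2}2^{-g}\le(n+1)^{-4}.
$$

If $x$ is good, Lemma 1(b) gives $\hat T(x)\subseteq T_0$. By Lemma 1(c), $\mathcal M(x)$ then contains every good member of $\mathcal T_{T_0}(x)$. On a class $\mathcal T$ whose good members form a fraction $q$, the conditional mean of $\log|\mathcal M(X)|$ is thus at least

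$$
q\log(q|\mathcal T|)\ge\log|\mathcal T|-(1-q)(n\log\alpha+\log e).
$$

Averaging over the classes completes the proof. □

## IV. The individual sequence setting

We now drop the probabilistic assumption. Theorem 2 bounds the loss for every sequence, and Theorem 3 limits how far these bounds can be improved.

*Theorem 2 (Direct):* Assume (4). Let $x\in\mathcal A^n$, $T=\hat T(x)$, $K=|T|$, and $\kappa=Kg/n$.

(a) If $T$ is an FSM tree, then $|\mathcal M(x)|\ge\frac{n}{n+1}|\mathcal T_T(x)|$.

(b) If $K\ge1$, then

$$
\Delta(x)\le n\hat H_T(x)-\log|\mathcal M(x)|=O(g|\bar T|)=O(K^2g).
$$

(c) If $0<\kappa\le1/2$, then

$$
\Delta(x)\le n\hat H_T(x)-\log|\mathcal M(x)|=O\big(n\sqrt\kappa\,\log(1/\kappa)\big).
$$

*Theorem 3 (Converse):* Assume (4). There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and every $K\ge2^{14}$, some $x\in\{0,1\}^n$ satisfies $|\hat T(x)|\le K$ and

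$$
\Delta(x)\ge c\min\big\{K^2g,\ \sqrt{Kgn},\ n\big\}.
$$

Moreover, there is a single tree which, for all sufficiently large $n$, is the estimate of a sequence $x$ with $\Delta(x)\ge g$.

The two theorems give (1). The last assertion of Theorem 3 already refutes the conjecture, since $g\to\infty$. Theorem 3 is proved in Section V.

*Proof of Theorem 2.* Let $F=\bar T$. Lemmas 1(c) and 3(b) give

$$
|\mathcal M(x)|\ge|\mathcal M(x)\cap\mathcal T_F(x)|\ge\frac{n}{n+1}|\mathcal T_F(x)|,\tag{7}
$$

which proves (a). Lemmas 3(a) and 1(a) give

$$
\log|\mathcal T_F(x)|\ge n\hat H_F(x)-g|S_F|\ge n\hat H_T(x)-g|F|-g|S_F|,
$$

which proves (b).

For (c), we show that a large closure consists mostly of nodes at which the next symbol is nearly determined. Put $\epsilon=\sqrt{\kappa/2}\le1/2$. Call $u$ *diffuse* if $n_x(u,a)\le(1-\epsilon)n_x(u)$ for every $a$, and let $V$ be the set of diffuse nodes of $F$. We claim that

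$$
|V|=O\big(K\epsilon^{-1}\log(1/\kappa)\big).\tag{8}
$$

Nodes of $F$ have length less than $K$, so at most $K$ of them contain no nonzero symbol. Let $F'$ be the set of the others. For $u\in F'$, the all-zero initial condition implies $n_x(ua)\le n_x(u,a)$. Call $u\in F'$ *heavy* if $n_x(u)\ge n/K$, and *light* otherwise.

Every light node is a prefix of some $v\in T$. Along the prefixes of $v$ that lie in $F'$, the counts do not increase, and after each diffuse prefix they are multiplied by at most $1-\epsilon$. By Lemma 1(b), they remain at least $g/\log\alpha$. Hence each of the $K$ nodes $v$ has at most $1+\epsilon^{-1}\ln((\log\alpha)/\kappa)$ light diffuse prefixes.

The heavy nodes form a forest under extension on the right, and any prefix in $F'$ of a heavy node is heavy. No leaf of this forest is a prefix of another, and each is a prefix of a node of $T$. There are therefore at most $K$ leaves, and at most $K$ heavy nodes $u$ with two or more heavy extensions $ua$. Every other heavy diffuse node satisfies

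$$
\sum_{a:\ ua\text{ not heavy}}n_x(u,a)\ge\epsilon n/K.
$$

The strings $ua$ with $u$ heavy and $ua$ not heavy form a prefix-free set and have length at most $K$. Their occurrences begin at distinct positions, so the counts $n_x(u,a)$ add up to at most $n+K\le2n$. There are thus at most $2K/\epsilon$ such nodes $u$, which proves (8).

Let $T'$ be the tree of those nodes of $V$ all of whose suffixes lie in $V$. By (3) and Lemma 1(a),

$$
n\hat H_{T'}(x)\ge n\hat H_{T\cup T'}(x)\ge n\hat H_T(x)-g|V|.
$$

A state of $T'$ is either a state of $F$ or a node of $F$ that is not diffuse. A state $s$ of the second kind satisfies $L_x(s)\le\eta\,n_x(s)$, where $\eta=h(\epsilon)+\epsilon\log\alpha$ and $h$ is the binary entropy function. These states contribute at most $\eta n$ to $n\hat H_{T'}(x)$. Applying Lemma 3(a) to the states of the first kind gives

$$
\log|\mathcal T_F(x)|\ge n\hat H_T(x)-\eta n-g(1+\alpha|V|).
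$$

By (8) and the choice of $\epsilon$, both subtracted terms are $O(n\sqrt\kappa\log(1/\kappa))$. Part (c) now follows from (7). □

These results show what becomes of the converse [3, Eq. (28)]. For Markov models with $\log n=o(g)$, it states that a simulator which approximately preserves the empirical entropy of the selected model can gain only $o(n)$ bits over a draw from $\mathcal M(x)$, for every $x$. For trees this fails. A uniform draw from $\mathcal T_{\hat T(x)}(x)$ preserves that entropy exactly, and by Theorem 3 it can gain $\Omega(n)$ bits.

The statement is restored when $\kappa\to0$. Suppose that a competitor outputs only sequences $y$ with $\hat H_T(y)\le\hat H_T(x)+\gamma$. There are at most $(n+1)^{\alpha|S_T|}2^{n(\hat H_T(x)+\gamma)}$ such sequences. By Theorem 2(c), for $0<\kappa\le1/2$ the competitor gains at most $\gamma+O(\sqrt\kappa\log(1/\kappa))$ bits per symbol.

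## V. The counterexample

We build a sequence from pieces that enter a common path at one point and leave it at another. For one family of pieces, the type records how many enter and leave at each point, but not how entries are paired with exits. Odd entry points supply twice as many of these pieces as even ones.

In the training sequence, the surplus is spread over many lightly used exits, none of which justifies a new node. A random pairing instead sends much of the surplus through one heavily used exit, where the estimator detects it. We place many copies of this arrangement along a de Bruijn cycle, so that no extra symbols are needed to tell the copies apart.

*Lemma 4:* Let $\ell\ge2^{10}$ and $N=2^k\ge4\ell$ be powers of two. There is a tree $T^*$, depending only on $\ell$ and $N$, with $|T^*|\le4N$ and $|\overline{T^*}|\le N\ell$, that has the following property. Under (4), if $n$ exceeds a threshold independent of $\ell$ and $N$, and $3g\ell^2N\le n$, then some $x\in\{0,1\}^n$ satisfies

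$$
\hat T(x)=T^*,\qquad\Delta(x)\ge2^{-12}N\ell g.
$$

In particular, the bound $O(g|\bar T|)$ of Theorem 2(b) is attained up to a constant factor.

*Proof.* Put

$$
m=\lfloor g/7\rfloor,\qquad w=\ell m,\qquad R=3w\ell,\qquad z=2\ell+3.
$$

For large $n$, we have $7m\le g\le8m$.

*1) Trips.* A binary sequence is a walk from $0^k$ on the de Bruijn graph with vertex set $\{0,1\}^k$. Fix a Hamiltonian cycle $v_1,\dots,v_N$ of this graph, with indices taken modulo $N$ and $v_3=0^k$. Call its edges *steps*, and all other edges *jumps*. Each vertex has one incoming and one outgoing edge of each kind. Write $\sigma(v)$ for the head of the jump out of $v$, so that $\sigma$ is a permutation. The loop at $0^k$ is a jump, so every walk starts just after a jump.

A *trip* $(i,j)$ starts at $v_i$ just after a jump, takes $j-i\ge0$ steps, and ends with the jump out of $v_j$. It is *null*, *unit*, or *long* according as it has zero steps, one step, or more. A walk that ends with a jump splits uniquely into trips.

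Let $[i,j]$ be the string of length $k+j-i$ spelled by $v_i,\dots,v_j$. The four counts $n_y(b[i,j],a)$, with $a,b\in\{0,1\}$, classify the trips of $y$ that cover $v_i,\dots,v_j$. The symbol $b$ tells whether the trip starts at $i$ or earlier, and $a$ tells whether it ends at $j$ or later.

Divide the cycle into $J=N/(4\ell)$ blocks of $4\ell$ consecutive points. We describe the block $1,\dots,4\ell$, and repeat the construction by translation in the others. Let $T^*$ consist of all binary strings of length at most $k$, together with the following nodes in each block:

$$
[j-1,j]\quad(3\le j\le z),\qquad\qquad[i,z]\quad(2\le i\le z).
$$

This is a tree, and $|T^*|=2N-1+J(4\ell+1)\le4N$. Its closure adds the nodes

$$
[i,j],\qquad2\le i\le j-2,\quad j<z,\tag{9}
$$

of which there are fewer than $2\ell^2$ per block. Hence $|\overline{T^*}|\le N\ell$.

*2) A first sequence.* Take long trips starting at each $i\in\{1,\dots,\ell\}$, in the following numbers.

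| Start | End at $\ell+2$ | End at each of $\ell+3,\dots,2\ell+2$ | End at $z$ | End at $z+1$ |
|---|---|---|---|---|
| $i$ odd | $w$ | $m$ | $w$ | $0$ |
| $i$ even | $w$ | $0$ | $0$ | $2w$ |

There are $3w$ long trips for each $i$, and $R$ in each block. Let $\tau_j$ be the number that start before $j$ and end after $j$. Then $\tau_j=0$ unless $2\le j\le z$.

Add unit trips until every step of the cycle is used exactly $2R$ times. Each unit trip is then present at least $R$ times. Exactly $2R-\tau_j$ non-null trips start at $j$, and equally many end there. Add $R+\tau_j$ null trips at $j$, so that $3R$ trips start and $3R$ end at every point. The total length is now

$$
5RN=15m\ell^2N\le n.
$$

Bring it to $n$ by adding null trips at the single vertex $v_3=0^k$.

Regard each trip $(i,j)$ as an edge from $v_i$ to $\sigma(v_j)$. The resulting multigraph is balanced. It is connected, since a unit trip and a null trip join $v_j$ and $v_{j+1}$ to the same vertex $\sigma(v_{j+1})$. An Eulerian circuit from $0^k$ therefore gives a sequence $x'\in\{0,1\}^n$ made of exactly these trips.

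*3) The estimated tree.* We first show that every node in (9) has gain at most $g$ in $x'$. Only long trips contribute to these nodes. The gain is zero in three cases:

- If $i>\ell$, no long trip starts at $i$.
- If $j\le\ell+1$, no long trip ends at $j$.
- If $j=\ell+2$, one third of the long trips from each starting point end at $j$.

Now let $i\le\ell$ and $\ell+3\le j<z$. Between $w$ and $2w$ long trips from each starting point reach $j$. Among those starting at $i$, the fraction $p$ that end at $j$ lies in $[0,1/\ell]$. Among those starting before $i$, the corresponding fraction $q$ lies in $[1/(4\ell),1/\ell]$, since at least half of the earlier starting points are odd. Thus $(p-q)^2/q\le9/(4\ell)$. Using $q$ in (2), and bounding the divergence by the $\chi^2$ distance, we obtain

$$
G_{x'}([i,j])\le2w\,\frac{(p-q)^2}{q(1-q)}\log e\le\frac{4.5\,m\log e}{1-1/\ell}<7m\le g.\tag{10}
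$$

Next, call a node *strong* if each of its two binary children occurs at least $w$ times, and their empirical probabilities of a step differ by at least $1/4$. By (2) and Pinsker's inequality, a strong node has gain at least $w/16>3g$. The following nodes are strong, and none is affected by the padding at $v_3$.

- *The nodes $[j,j]$ with $j\notin\{3,\dots,z\}$.* The children occur $3R$ and $2R$ times. Their step probabilities are $(2R-\tau_j)/(3R)$ and $\tau_j/(2R)$, and here $\tau_j\le R/\ell$.
- *The nodes $[j-1,j]$ with $3\le j\le z$.* At least $R$ non-null trips start at $j-1$, and at most $R/\ell$ of them continue past $j$. At least $w$ trips reach $j$ from earlier points. All of these continue if $j\le\ell+1$, and otherwise at least $R/3$ out of at most $R$ do.
- *The nodes $[i,z]$ with $2\le i\le\ell$.* Both children occur at least $w$ times. For even $i$, the step probabilities are $1$ and at most $2/3$. For odd $i$, they are $0$ and $2/3$.

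By Lemma 3(b), there is a sequence $x$ of the same type as $x'$ for $\overline{T^*}$ whose gains outside $\overline{T^*}$ are at most $g$. Inside $\overline{T^*}$, its gains are those of $x'$. By (10) and Lemma 1(b), $\hat T(x)\subseteq T^*$.

Suppose that $U=T^*\setminus\hat T(x)$ is nonempty. The nodes of $T^*$ with a given suffix $v_j$ form a chain. For $j\ne z$, the chain has at most two nodes, and the deepest is strong. For $j=z$, it has $2\ell+2$ nodes, and the deepest $\ell-1$ are strong. In either case, for every $r\ge1$ up to the length of the chain, its deepest $r$ nodes have total gain above $(r+1)g$.

The set $U$ is closed under passing to children within $T^*$. It therefore meets each chain in a (possibly empty) set of deepest nodes, and it has fewer nodes of length below $k$ than nodes of length $k$. It follows that $\sum_{u\in U}G_x(u)>g|U|$, contrary to Lemma 1(a). Hence $\hat T(x)=T^*$.

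*4) The type class.* Let $\mathcal T=\mathcal T_{T^*}(x)=\mathcal T_{T^*}(x')$. Call a trip *free* if it starts in $\{1,\dots,\ell\}$ and ends in $\{\ell+2,\dots,2\ell+2\}$ without leaving its block. We claim that $y\in\mathcal T$ if and only if $y$ is a concatenation of trips such that:

(i) each trip that is not free occurs as often as in $x'$;

(ii) the numbers of free trips starting and ending at each point are as in $x'$.

Let $y\in\mathcal T$. It has the same counts of $(k+2)$-tuples as $x'$. It is therefore binary and has the same last $k+1$ symbols, so it ends with a jump. The counts at the children of $[j,j]$ fix $\tau_j$, the number of null trips at $j$, and the numbers of non-null trips starting and ending at $j$. The zeros of $\tau$ confine each long trip to the points $1,\dots,z+1$ of a block.

For $3\le j\le z$, the number of unit trips $(j-1,j)$ is one of the counts at the children of $[j-1,j]$. For any other $j$, one of $\tau_{j-1}$ and $\tau_j$ vanishes, and this number is $2R-\tau_{j-1}-\tau_j$. Subtraction now fixes the numbers of long trips starting and ending at each point. Finally, the children of the nodes $[i,z]$ fix the number of each long trip ending at $z$ or $z+1$, with those starting at $1$ counted by the child $[1,z]$. This proves (i) and (ii).

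Conversely, (i) and (ii) fix the numbers of long trips starting and ending at each point, and hence every $\tau_j$. Together with the null and unit trips, these determine the counts at the children of $[j,j]$ and $[j-1,j]$. Condition (i) determines those at the children of $[i,z]$. The claim follows.

*5) Sequences that keep the estimate.* Fix $y\in\mathcal M(x)$ and a block. Let $a_i$ be the number of trips $(i,\ell+2)$ in $y$, for $1\le i\le\ell$, and put $Z=\sum_{i\text{ odd}}a_i$. By Step 4, all $3w$ long trips from each $i$ reach $\ell+2$, and $\sum_ia_i=w\ell$.

Adding the nodes $[i,\ell+2]$, $2\le i\le\ell$, to $T^*$ gives a tree. Their gains telescope, so Lemma 1(a) yields

$$
\ell g\ \ge\ \sum_{i=2}^{\ell}G_y([i,\ell+2])
=3w\sum_{i=1}^{\ell}D\Big(\frac{a_i}{3w}\,\Big\|\,\frac13\Big)
\ \ge\ \frac43\,w\ell\Big(\frac{Z}{w\ell}-\frac12\Big)^2.
$$

Here $D$ is the binary divergence. The last inequality keeps only the odd $i$, and uses $D(p\|q)\ge2(p-q)^2$ and convexity. Since $3g/(4w)\le6/\ell<1/144$, we conclude that

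$$
Z\le\tfrac7{12}\,w\ell\quad\text{in every block.}\tag{11}
$$

*6) A random member of the class.* We represent $\mathcal T$ by Eulerian circuits, in the spirit of [9]. In the multigraph of Step 2, add one *hub* vertex for each block. Replace each free trip $(i,j)$ by an edge from $v_i$ to the hub and an edge from the hub to $\sigma(v_j)$. Each hub has in-degree and out-degree $d=3w\ell/2$.

By Step 4, the Eulerian circuits starting at $0^k$ spell exactly the members of $\mathcal T$. Every member is spelled equally often, since circuits spelling the same sequence differ only by permutations of identical edges. A uniform circuit therefore gives a uniform member of $\mathcal T$.

A circuit induces a bijection between the incoming and outgoing edges at each hub. Let $\pi$ be the tuple of these $J$ bijections, and let $d_v$ be the out-degree of $v\in\{0,1\}^k$. Given $\pi$, a circuit is determined by the order of the outgoing edges at each $v$. Thus at most $\prod_vd_v!$ circuits induce $\pi$. By Lemma 2, the total number of circuits is at least $((d-1)!)^J\prod_v(d_v-1)!$. We have $d_v=3R$ except at $0^k$, where $d_v\le n$. Hence

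$$
\Pr(\pi)\le\frac{d^J\prod_vd_v}{(d!)^J}\le\frac{n(3R)^{2N}}{(d!)^J}.\tag{12}
$$

Suppose, for comparison, that the bijections are independent and uniform. In each block, $Z$ is then the number of successes in $w\ell$ draws without replacement from the edges entering the hub. A success is an edge from an odd point, and these form a fraction $2/3$ of the edges.

Hoeffding's inequality [14] states that the mean of $r$ draws without replacement from a population in $[0,1]$ falls at least $\delta$ below its expectation with probability at most $e^{-2r\delta^2}$. With $\delta=1/12$, the event (11) has probability at most $e^{-Jw\ell/72}$ under the comparison law. By (12),

$$
\frac{|\mathcal M(x)|}{|\mathcal T|}\le n(3R)^{2N}e^{-Jw\ell/72}.
$$

Since $Jw\ell=N\ell m/4\ge N\ell g/32$ and $3R\le2g\ell^2$, this gives

$$
\Delta(x)\ge\frac{N\ell g}{2304}-2N\log(2g\ell^2)-\log n.
$$

The last term is at most $g\le2^{-22}N\ell g$. The middle term is $o(N\ell g)$ as $g\to\infty$, uniformly in $\ell$ and $N$. The lemma follows. □

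*Proof of Theorem 3.* Put $\nu=n/g$, which tends to infinity by (4). Let $N$ be the largest power of two not exceeding $\min\{K/4,\ 2^{-20}\nu/3\}$. For large $n$, we have $N\ge2^{12}$. Let $\ell$ be the largest power of two not exceeding $\min\{N/4,\ \sqrt{\nu/(3N)}\}$. Then $\ell\ge2^{10}$ and $3g\ell^2N\le n$. Lemma 4 gives a sequence with $|\hat T(x)|\le K$ and

$$
\Delta(x)\ge2^{-13}g\min\big\{N^2/4,\ \sqrt{N\nu/3}\big\}.
$$

Since $N$ is within an absolute constant factor of $\min\{K,\nu\}$, the first claim follows. For the second, apply Lemma 4 with $\ell=2^{10}$ and $N=2^{12}$. □

The example also affects implementation. Drawing from the type class until the estimate is reproduced, as proposed in [3] for Markov models, takes $2^{\Delta(x)}$ draws on average. For tree models this number can be exponential in $n$.

A remedy is to use the smaller classes $\mathcal M(x)\cap\mathcal T_{\bar T}(x)$, where $T=\hat T(x)$. They still partition $\mathcal A^n$. By (7), rejection sampling from $\mathcal T_{\bar T}(x)$ takes at most $1+1/n$ draws on average. The bounds of Theorem 2 hold for these classes with the same proof, although the proof of Theorem 1 does not carry over.

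We have not optimized the constants in the construction, which are large. Whether the logarithmic factor in (1) is needed for $K$ between $(n/g)^{1/3}$ and $n/g$ remains open.
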